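# A Converse and a Maximal Extension of the Polyhedral Calmness Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract** Polyhedral multifunctions are calm with a modulus independent of the point, and they remain polyhedral under addition, composition, and inversion. We study how far these facts can be carried beyond polyhedrality. First, a closed subset of $\mathbb{R}^n$ is a finite union of polyhedral convex sets exactly when, in each direction and outside a finite set of levels, its hyperplane sections are locally calm with a constant modulus and are inner semicontinuous. The last requirement is automatic for convex sets, cones, and semialgebraic sets. Next, if the modulus may vary, one inequality on normal vectors defines a larger class of locally calm multifunctions. It is closed under the three operations, subject to a boundedness condition on intermediate variables. It is maximal among extensions of the polyhedral class with these properties, and it contains every semialgebraic member of any of them. Its everywhere defined continuous functions, maximal monotone operators, and normal-cone operators are all locally polyhedral. Finally, a closed set that is convex or semialgebraic is locally polyhedral exactly when all affine variational conditions over it have locally calm solution maps.

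**Keywords** variational conditions · calmness · polyhedrality · error bounds

**Mathematics Subject Classification (2020)** 49J53 · 90C31 · 90C33 · 14P10

## 1 Introduction

When an equilibrium model is solved with inexact data, one would like the error in the solution to be at most proportional to the error in the data. For many models this is a question about the *variational condition*

$$w\in f(x)+N_S(x), \tag{1}$$

where $S\subset\mathbb{R}^n$ is closed and $w$ is a parameter. To define the normal cone, call $v$ a *regular normal* to $S$ at $x\in S$, and write $v\in\hat N_S(x)$, if

$$\langle v,x'-x\rangle\le o(\|x'-x\|)\qquad (x'\in S).$$

The graph of $N_S$ is the closure of the graph of $\hat N_S$; see [12, Chapter 6]. For convex $S$, (1) is a variational inequality.

Robinson and Lu [10] obtain Lipschitz continuity of solutions by a method with three steps. They assemble a solution map from polyhedral multifunctions by addition, composition, and inversion. They invoke Robinson's theorem [8] that a polyhedral multifunction is calm everywhere with a single modulus. They then combine calmness with inner semicontinuity, as in [9]. No constraint qualification is needed, but the ingredients must be polyhedral. This raises two questions. Does calmness with a single modulus force polyhedrality? And if calmness with a varying modulus is enough, which other ingredients may one use?

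For convex sets the first question goes back to Walkup and Wets [13], who characterized polyhedra by Lipschitz continuity of their sections. The graphs of the solution maps of (1), however, are seldom convex. Later work such as [14] takes polyhedrality as a hypothesis, and we know of no converse to Robinson's theorem for nonconvex sets. On the second question there are sufficient conditions. Linear equations and concave inequalities are pseudonormal [2], pseudonormality yields error bounds [7], and these ideas extend to disjunctive constraints [1]. We use the penalty technique of that literature. What we add is a class that is stable under the operations and provably cannot be enlarged.

Section 2 characterizes polyhedral sets among all closed sets by the calmness and inner semicontinuity of their sections. Section 3 introduces the larger class, proves its maximality, and answers the second question completely for semialgebraic ingredients. It then shows that the operators occurring in (1) gain nothing from the enlargement. Section 4 gives an example that marks the limits of these results. Norms are Euclidean, $B$ is the closed unit ball, and $d(x,G)$ is the distance from $x$ to $G$.

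## 2 Calmness with a constant modulus

We begin with terminology and with two lemmas for recognizing polyhedral sets. Section 2.2 applies the first of them to prove the converse theorem.

### 2.1 Multifunctions, sections, and polyhedrality

A set is *polyhedral* if it is a finite union of polyhedral convex sets, and *locally polyhedral* if its intersection with each closed cube is polyhedral. It is *semialgebraic* if it is a finite union of sets defined by finitely many polynomial equations and inequalities. We apply these adjectives, and the word *closed*, to a multifunction when they apply to its graph. A *flat* is an affine subspace, and a *hyperplane of* a flat $V$ is a flat of codimension one in $V$.

**Definition 1** A multifunction $F$ is *locally calm* at $(\bar u,\bar y)\in\operatorname{gph}F$ with modulus $\lambda$ if

$$d(y,F(\bar u))\le\lambda\|u-\bar u\|$$

for all $(u,y)\in\operatorname{gph}F$ near $(\bar u,\bar y)$. It is *locally calm* if this holds at each point of its graph, with a modulus that may depend on the point.

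The calmness used in [10] is the stronger requirement that $F(u)\subset F(\bar u)+\lambda\|u-\bar u\|B$ for $u$ near $\bar u$. Robinson's theorem [8, Proposition 1] says that a polyhedral $F$ satisfies it at every $\bar u$ with the same $\lambda$. For closed, locally bounded multifunctions the stronger property follows from local calmness by compactness; see also [4].

**Definition 2** $F$ is *inner semicontinuous* at $\bar u$ if $d(y,F(u))\to0$ as $u\to\bar u$, for each $y\in F(\bar u)$.

For $G\subset\mathbb{R}^n$ and $a\in\mathbb{R}^n$ we define the *section map*

$$G_a(t)=\{x\in G\mid\langle a,x\rangle=t\},\qquad t\in\mathbb{R}.$$

If $G$ is polyhedral, so is each $G_a$.

**Lemma 1** *Let $G\subset\mathbb{R}^n$ be closed and let $Q$ be either $\mathbb{R}^n$ or an open cube. For a flat $V$, let $D_V$ consist of the points of $Q$ that lie on the boundary of $G\cap V$ relative to $V$ and have a neighborhood $U$ with $G\cap U\subset V$. If each $D_V$ is covered by finitely many hyperplanes of $V$, then there is a polyhedral set $P$ with $G\cap Q\subset P\subset G$.*

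*Proof* We show by downward induction on $k$ that $G\cap Q$ is covered by a polyhedral set $P\subset G$ together with finitely many flats of dimension at most $k$. For $k=n$ take $P=\emptyset$ and the flat $\mathbb{R}^n$.

Suppose the assertion holds for some $k\ge1$. Let $V$ be one of the flats of dimension $k$, and let $R$ be the union of $P$ and the other flats. Choose finitely many hyperplanes of $V$ that cover $D_V$ and the boundaries of $R\cap V$ and $Q\cap V$ in $V$. They cut $V$ into finitely many open convex cells.

Let $C$ be a cell that meets $G\cap Q$. Then $C\subset Q$, and $C$ either lies in $R$ or is disjoint from $R$. In the first case $C\subset P$, because $P$ is closed and the other flats meet $V$ in nowhere dense sets. In the second case $G$ lies in $V$ near each point of $C$. As $C$ misses $D_V$, it then contains no boundary point of $G\cap V$, so $C\subset G$ by connectedness. In both cases $\operatorname{cl}C\subset G$.

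Add these closed cells to $P$ and replace $V$ by the chosen hyperplanes. Doing this for each flat of dimension $k$ completes the step. When $k=0$, add to $P$ the finitely many remaining points of $G\cap Q$. ∎

To check the hypothesis, let $X_V$ be the set of $x\in G\cap V\cap Q$ at which $G$ has a unit regular normal parallel to $V$. Then

$$D_V\subset\operatorname{cl}X_V. \tag{2}$$

Indeed, a point $x\in D_V$ is a limit of points $z\in V\setminus G$. A point $x'$ of $G$ nearest to $z$ tends to $x$, so it eventually lies in $V\cap Q$, and $z-x'$ is a nonzero regular normal at $x'$.

**Lemma 2** *Let $G$ be closed. Suppose that whenever $v_k\in\hat N_G(x_k)$ and $(x_k,v_k)\to(\bar x,\bar v)$, one has*

$$\langle\bar v,x_k-\bar x\rangle=0\quad\text{for all large }k. \tag{3}$$

*Then $G$ is locally polyhedral.*

*Proof* Fix an open cube $Q$ and a flat $V$. The pairs $(\bar x,\bar v)$ with $\bar x\in G\cap V\cap\operatorname{cl}Q$ and $\bar v$ a unit vector parallel to $V$ form a compact set. Each has a neighborhood in which every $(x,v)\in\operatorname{gph}\hat N_G$ satisfies $\langle\bar v,x-\bar x\rangle=0$. A finite subcover places $X_V$ in finitely many hyperplanes of $V$. Now apply (2) and Lemma 1. ∎

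### 2.2 Application: a converse to the calmness theorem

The two properties used in [10] to establish Lipschitz continuity turn out to characterize polyhedrality.

**Theorem 1** *For a closed set $G\subset\mathbb{R}^n$ the following are equivalent:*

*a. $G$ is polyhedral.*

*b. For each $a\in\mathbb{R}^n$ there are a number $\lambda_a>0$ and a finite set $T_a\subset\mathbb{R}$ such that, for each $t\notin T_a$, the map $G_a$ is inner semicontinuous at $t$ and is locally calm with modulus $\lambda_a$ at $(t,x)$ for every $x\in G_a(t)$.*

*If $G$ is convex, a cone, or semialgebraic, the requirement of inner semicontinuity may be deleted from (b).*

*Proof* We first check that in the three special cases $G_a$ is inner semicontinuous outside a finite set. For convex $G$ only the endpoints of the interval $\operatorname{dom}G_a$ can be exceptional. For a cone, scaling shows that only $t=0$ can be. For any closed $G$ the exceptional set is meager [12, Theorem 5.55]. If $G$ is semialgebraic, that set is also semialgebraic, hence finite. This proves the last assertion and, with Robinson's theorem, shows that (a) implies (b).

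Assume (b). Fix $a$, write $\lambda=\lambda_a$, and let $x\in G$ satisfy $t_0:=\langle a,x\rangle\notin T_a$. We first use a local version of the argument behind [10, Theorem 1]. Put $\delta(t)=d(x,G_a(t))$. Inner semicontinuity makes $\delta$ finite and upper semicontinuous on an interval $I=[t_0,t_1]$, with $t_1>t_0$, that misses $T_a$. For each $s\in I$,

$$\delta(s)\le\delta(s')+\lambda|s-s'|\quad\text{for all }s'\text{ near }s. \tag{4}$$

Otherwise (4) would fail along a sequence $s_k\to s$. Points $y_k\in G_a(s_k)$ nearest to $x$ would be bounded and would cluster at some $y\in G_a(s)$. Local calmness at $(s,y)$ would then give (4) along a subsequence.

For $t\in I$ consider the set of $s\in[t_0,t]$ with $\delta(t)\le\delta(s)+\lambda(t-s)$. It contains $t$ and is closed, and by (4) its least element is $t_0$. Hence there is $x_t\in G_a(t)$ with $\|x_t-x\|\le\lambda(t-t_0)$. For any $v\in\hat N_G(x)$ we obtain

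$$t-t_0=\langle a,x_t-x\rangle\le\lambda\|a-v\|(t-t_0)+o(t-t_0),$$

so $\|a-v\|\ge1/\lambda$. We have shown that

$$v\in\hat N_G(x),\quad\|v-a\|<1/\lambda_a\quad\Longrightarrow\quad\langle a,x\rangle\in T_a. \tag{5}$$

Now take $Q=\mathbb{R}^n$ and any flat $V$. Cover the unit vectors parallel to $V$ by finitely many open balls with centers $a_j$ among those vectors and radii $1/\lambda_{a_j}$. By (5), $X_V$ lies in the finitely many hyperplanes of $V$ given by $\langle a_j,x\rangle=t$ with $t\in T_{a_j}$. Then (2) and Lemma 1 give (a). ∎

For convex sets this recovers the converse of Walkup and Wets. For an arbitrary closed $G$ it also gives a test by calmness alone, because $G$ is polyhedral exactly when the closed cone generated by $G\times\{1\}$ is polyhedral.

One may ask whether the modulus really has to be constant. Consider

$$H_0=\{(s,r)\in\mathbb{R}^2\mid r\le s^2\}. \tag{6}$$

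For $a=(0,1)$ the section at level zero is a whole line, and the modulus there is 1. At the point $(\sqrt r,r)$ the modulus is finite but at least $1/(2\sqrt r)$. We shall see that every section map of $H_0$ is locally calm. Thus nonpolyhedral sets become available once the modulus may vary.

## 3 Calmness results without polyhedrality

We now ask which multifunctions can be combined freely without losing local calmness. Section 3.1 states the answer and proves sufficiency, and Section 3.2 proves maximality. Section 3.3 returns to variational conditions.

### 3.1 Sharp multifunctions

Sums and compositions of closed multifunctions need not be closed, so a restriction is needed. Call the image $L(G)$ of a closed set under a linear map *admissible* if each bounded sequence in $L(G)$ is the image of a bounded sequence in $G$. Such an image is closed. The graphs of $F_1+F_2$ and $F_2\circ F_1$ are linear images of

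$$\{(u,y,z)\mid y\in F_1(u),\ z\in F_2(u)\},\qquad\{(u,y,z)\mid y\in F_1(u),\ z\in F_2(y)\}, \tag{7}$$

and we call the sum or composition admissible when the corresponding image is. This holds if $F_1$ is locally bounded. By Hoffman's bound [5] it always holds for polyhedral $F_1$ and $F_2$.

**Definition 3** A *calm calculus* is a class of closed, locally calm multifunctions between Euclidean spaces that contains all those with polyhedral convex graphs, and is closed under inversion and under admissible sums and compositions.

**Definition 4** A closed set $G$ is *sharp* if, whenever $v_k\in\hat N_G(x_k)$ and $(x_k,v_k)\to(\bar x,\bar v)$, one has

$$\langle\bar v,x_k-\bar x\rangle\ge0\quad\text{for all large }k. \tag{8}$$

A multifunction is sharp if its graph is.

Thus sharpness keeps one half of the equation (3). It says that $\langle\bar v,x-\bar x\rangle\ge0$ on the part of $\operatorname{gph}\hat N_G$ in some open neighborhood of $(\bar x,\bar v)$, so (8) holds for $v_k\in N_G(x_k)$ as well. The name reflects an equivalent formulation: every linear function, restricted to $G$, has Kurdyka–Łojasiewicz exponent zero in the sense of [6].

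**Theorem 2** *Let $\mathscr S$ be the class of sharp multifunctions.*

*a. $\mathscr S$ is a calm calculus.*

*b. Every calm calculus that has a nonpolyhedral semialgebraic member is contained in $\mathscr S$. In particular, no calm calculus properly contains $\mathscr S$.*

*c. For a closed semialgebraic multifunction $F$ with graph $G$, the following are equivalent: $F$ belongs to some calm calculus; every section map of $G\times G$ is locally calm; $F$ is sharp.*

We prepare for part (a) with two propositions. Both use the following consequence of [12, Theorem 8.15]. If $\psi$ is continuously differentiable near $y$ and $\psi+\varepsilon\|\cdot-x\|$ has a local minimum on $G$ at $y$, then

$$-\nabla\psi(y)+e\in N_G(y)\quad\text{for some }e\in\varepsilon B. \tag{9}$$

The rules below for unions, products, and images parallel known rules for Kurdyka–Łojasiewicz exponents [6, 15]. The important rule is the one for intersections, which needs no qualification. Its proof adapts the penalty argument of [2].

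**Proposition 1** *Locally polyhedral sets and complements of open convex sets are sharp. Sharpness is preserved by finite unions, finite products, finite intersections, affine preimages, and admissible linear images.*

*Proof* In each case take sequences as in Definition 4. It suffices to obtain (8) along a subsequence.

Let $G$ be the complement of an open convex set $\Omega$. We may suppose that all $v_k$ are nonzero, so that $x_k$ lies on the boundary of $\Omega$. By separation, $G$ contains a closed halfspace with $x_k$ on its boundary, and $v_k$ must be an outward normal to that halfspace. Hence $\langle v_k,y-x_k\rangle\ge0$ for all $y\in\operatorname{cl}\Omega$. Pass to the limit and then put $y=x_k$ to obtain (8).

For a union, pass to a subsequence lying in one of the sets; each $v_k$ is a regular normal to that set. For a product, add the inequalities for the factors. For an admissible image $L(G)$, pass to a subsequence with $x_k=Lz_k$, $z_k\in G$, and $z_k\to\bar z$. Then $L^*v_k\in\hat N_G(z_k)$, and

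$$\langle\bar v,x_k-\bar x\rangle=\langle L^*\bar v,z_k-\bar z\rangle\ge0$$

for large $k$.

Next let $G$ be sharp and $V=\{x\mid Ax=b\}$. Suppose $v_k\in\hat N_{G\cap V}(x_k)$ and $\langle\bar v,x_k-\bar x\rangle<0$ for all $k$. In a small closed ball $B_k$ about $x_k$, the point $x_k$ is the unique minimizer on $G\cap V$ of $-\langle v_k,x\rangle+k^{-1}\|x-x_k\|$. Therefore the minimizers on $G\cap B_k$ of

$$-\langle v_k,x\rangle+k^{-1}\|x-x_k\|+\tfrac{\rho}{2}\|Ax-b\|^2$$

tend to $x_k$ as $\rho\to\infty$. Choose $\rho_k>0$ and a minimizer $y_k$ interior to $B_k$ with $\|y_k-x_k\|\le1/k$ and $\langle\bar v,y_k-\bar x\rangle<0$. With $\mu_k=\rho_k(Ay_k-b)$, (9) gives

$$v_k-A^*\mu_k+e_k\in N_G(y_k),\qquad e_k\to0.$$

Along a subsequence, $(1,\mu_k)/(1+\|\mu_k\|)\to(\alpha,\mu)\ne0$. The normals, divided by $1+\|\mu_k\|$, then converge to $\alpha\bar v-A^*\mu$. If $\mu\ne0$, then $\langle\mu,Ay_k-b\rangle>0$ for large $k$. Consequently

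$$\langle\alpha\bar v-A^*\mu,\,y_k-\bar x\rangle=\alpha\langle\bar v,y_k-\bar x\rangle-\langle\mu,Ay_k-b\rangle<0$$

for large $k$, which contradicts the sharpness of $G$. So $G\cap V$ is sharp.

An intersection $G\cap G'$ is an admissible image of the intersection of $G\times G'$ with the diagonal. The preimage of $G$ under an affine map on $\mathbb{R}^m$ is an admissible image of the intersection of $\mathbb{R}^m\times G$ with the graph of that map. Finally, closed halfspaces are complements of open convex sets, so polyhedral sets are sharp. Since sharpness is a local property, locally polyhedral sets are sharp too. ∎

Sharp sets need not have a finite description. Let

$$E=\{0\}\cup\{2^{-j}\mid j=0,1,\dots\}. \tag{10}$$

The set $\{(s,r)\mid r\le d(s,E)^2\}$ is sharp. Away from the origin it is locally given by finitely many concave inequalities. At the origin every limiting normal is a nonnegative multiple of $(0,1)$, and all boundary points have $r\ge0$.

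**Proposition 2** *Let $G$ be sharp, $A$ be linear, $\bar x\in G$, and $Z=\{x\in G\mid Ax=A\bar x\}$. There is $\lambda$ such that $d(x,Z)\le\lambda\|A(x-\bar x)\|$ for all $x\in G$ near $\bar x$.*

*Proof* Otherwise there are $x_k\to\bar x$ in $G$ with $d(x_k,Z)>k\|A(x_k-\bar x)\|$. Let $y_k$ minimize $\|A(y-\bar x)\|+k^{-1}\|y-x_k\|$ on $G$. Comparison with $y=x_k$ gives

$$\|y_k-x_k\|<d(x_k,Z)\le\|x_k-\bar x\|,$$

so $y_k\notin Z$ and $y_k\to\bar x$. Put $\mu_k=A(y_k-\bar x)/\|A(y_k-\bar x)\|$, and pass to a subsequence with $\mu_k\to\mu$. By (9) there are elements of $N_G(y_k)$ converging to $-A^*\mu$. But $\langle-A^*\mu,y_k-\bar x\rangle<0$ for large $k$, contrary to (8). ∎

### 3.2 Maximality

The idea of the maximality proof is that a single curved set detects every violation of (8) in any other set. We first locate a curved piece.

**Lemma 3** *Let $H\subset\mathbb{R}^n$ be closed, semialgebraic, and not polyhedral. After a rigid motion there are a splitting $\mathbb{R}^n=\mathbb{R}^p\times\mathbb{R}^q$, an analytic map $\varphi$ from a neighborhood of $0\in\mathbb{R}^p$ to $\mathbb{R}^q$, and a unit vector $\eta\in\mathbb{R}^q$ with the following properties. One has $\varphi(0)=0$ and $\varphi'(0)=0$, the function $g=\langle\eta,\varphi\rangle$ has $\nabla^2g(0)\ne0$, and near the origin either*

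*a. $H$ is the graph of $\varphi$, or*

*b. $\varphi=g\eta$ and $H=\{(s,r\eta)\mid r\le g(s)\}$.*

*Proof* Apply Lemma 1 to $H$ with $Q=\mathbb{R}^n$. For some flat $V$, the set $D_V$ is not covered by finitely many hyperplanes of $V$. This set is semialgebraic and nowhere dense in $V$. Partition it into finitely many connected semialgebraic analytic manifolds [3, Proposition 2.9.10]. Among the pieces contained in no hyperplane of $V$, choose one, $X$, of largest dimension. Then $1\le\dim X<\dim V$.

By analyticity, each hyperplane of $V$ meets $X$ in a nowhere dense subset of $X$. If another piece $Y$ lies in no hyperplane, then $X\cap\operatorname{cl}Y\subset\operatorname{cl}Y\setminus Y$ has dimension less than $\dim Y\le\dim X$ [3, Proposition 2.8.13]. Hence some point of $X$ lies outside the closures of all the other pieces. Near that point $H$ lies in $V$, and its boundary in $V$ is $X$.

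No open part of $X$ is contained in a flat of dimension $\dim X$. We may therefore move the point slightly so that the second fundamental form of $X$ is nonzero there. Each local component of $V\setminus X$ lies in $H$ or is disjoint from it, and at least one is disjoint from it. So locally either $H=X$, or $X$ has codimension one in $V$ and $H$ is one closed side of $X$.

Write $X$ as a graph over its tangent space. In the first case choose any unit $\eta$ with $\nabla^2g(0)\ne0$. In the second take the outward unit normal within $V$. ∎

**Lemma 4** *Let $H$ be closed, semialgebraic, and not polyhedral, and let $G$ be any closed set. If every section map of $G\times H$ is locally calm, then $G$ is sharp.*

*Proof* We may suppose $G\ne\emptyset$. Using vectors $a=(0,b)$, we see that the section maps of $H$ are locally calm. Adopt the notation of Lemma 3. In both cases, near the origin $H$ contains the graph of $\varphi$, and

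$$(s,z)\in H\quad\Longrightarrow\quad\langle\eta,z\rangle\le g(s). \tag{11}$$

We claim that $g$ is not concave on any ball about $0$. Suppose it were. Then $g\le0$ on that ball, and a zero $s$ of $g$ would make $g$ vanish on the segment $[0,s]$, so that $s\in\ker\nabla^2g(0)$. By (11), every point $(s,z)\in H$ near the origin with $\langle\eta,z\rangle=0$ would have $s$ in this kernel. Take a unit vector $e$ orthogonal to the kernel. For small $t>0$ the point $(te,\varphi(te))$ would be at distance at least $t$ from the section $\langle\eta,z\rangle=0$, while its level would be $g(te)=O(t^2)$. This contradicts local calmness.

Thus there are $s_0$ near $0$ and $e$ with $\langle e,\nabla^2g(s_0)e\rangle>0$. Define

$$y(t)=(s_0+te,\ \varphi(s_0+te)),\qquad\mu(t)=(-\nabla g(s_0+te),\ \eta).$$

The function $h(t)=\langle\mu(0),y(t)-y(0)\rangle$ vanishes at $0$ and is strictly increasing for small $t\ge0$. By (11) and Taylor's theorem there is $\rho$ such that

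$$\langle\mu(t),y'-y(t)\rangle\le\rho\|y'-y(t)\|^2 \tag{12}$$

for all small $t$ and all $y'\in H$ near $y(0)$.

Suppose $G$ is not sharp. Then there are $(x_k,v_k)\to(\bar x,\bar v)$ with $v_k\in\hat N_G(x_k)$ and

$$h_k:=-\langle\bar v,x_k-\bar x\rangle>0.$$

For large $k$ choose $t_k>0$ with $h(t_k)=h_k$ and $t_k\to0$. Put $a=(\bar v,\mu(0))$ and $\bar z=(\bar x,y(0))$. Let $\lambda$ be a modulus of local calmness of $(G\times H)_a$ at $(\langle a,\bar z\rangle,\bar z)$.

Fix a large $k$ and let $0<t<t_k$. The level of $(x_k,y(t))$ is below that of $\bar z$ by $\varepsilon=h_k-h(t)>0$. So some $(x',y')\in G\times H$ at the level of $\bar z$ lies within $\lambda\varepsilon$ of $(x_k,y(t))$. Using (12) and $v_k\in\hat N_G(x_k)$, we find that as $t\uparrow t_k$,

$$\begin{aligned}\varepsilon&=\langle\bar v,x'-x_k\rangle+\langle\mu(0),y'-y(t)\rangle\\&\le\lambda\varepsilon\big(\|\bar v-v_k\|+\|\mu(0)-\mu(t)\|\big)+o(\varepsilon)+\rho\lambda^2\varepsilon^2.\end{aligned}$$

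Dividing by $\varepsilon$ and taking the limit gives

$$1\le\lambda\big(\|\bar v-v_k\|+\|\mu(0)-\mu(t_k)\|\big).$$

The right side tends to zero as $k\to\infty$, a contradiction. ∎

*Proof of Theorem 2* The sets in (7) are affine preimages of $\operatorname{gph}F_1\times\operatorname{gph}F_2$, so Proposition 1 gives the closure properties of $\mathscr S$. Proposition 2, with $A$ the projection onto the domain space, gives local calmness. This proves (a).

For the other parts, let $\mathscr C$ be a calm calculus and let $G$ and $H$ be graphs of members of $\mathscr C$. We show that every section map of $G\times H$ belongs to $\mathscr C$.

If $G=\operatorname{gph}F$, composition with a linear embedding and addition of a linear map produce $u\mapsto\{u\}\times F(u)$. Compose this with the multifunction sending each $t\in\mathbb{R}$ to the whole domain space of $F$. The result is the constant multifunction $t\mapsto G$. Embedding and adding two such multifunctions gives $K:t\mapsto G\times H$. Composing $K^{-1}$ with the zero map gives the multifunction that equals $\{0\}$ on $G\times H$ and is empty elsewhere. Adding $\langle a,\cdot\rangle$ and inverting produces $(G\times H)_a$. In each step the intermediate variables are linear functions of the argument and value, or can be taken to be zero. So each step is admissible.

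Lemma 4 now gives the first assertion of (b). The second follows because the set $H_0$ in (6) is sharp, semialgebraic, and not polyhedral.

In (c), the first condition implies the second by the construction just given. The second implies the third by Proposition 1 if $G$ is polyhedral, and by Lemma 4 with $H=G$ if it is not. The third implies the first by (a). ∎

Part (c) replaces infinitely many possible constructions by one condition on normals. It also lets us test sets separately and draw a conclusion about them jointly.

**Corollary 1** *Let $G_1,\dots,G_m\subset\mathbb{R}^n$ be sharp. This holds in particular if each $G_i$ is closed and semialgebraic and the section maps of $G_i\times G_i$ are locally calm. Then each common point $\bar x$ has a neighborhood on which, for some $\lambda$,*

$$d(x,G_1\cap\dots\cap G_m)\le\lambda\sum_{i=1}^m d(x,G_i).$$

*Proof* Apply Proposition 2 to $G_1\times\dots\times G_m$ and $A(x_1,\dots,x_m)=(x_i-x_1)_{i=2}^m$, taking for $x_i$ a point of $G_i$ nearest to $x$. ∎

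### 3.3 Application: variational conditions

The class $\mathscr S$ contains curved constraint sets, so one might hope that it also contains new operators for use in (1). The next theorem rules this out for the usual kinds of operator, with no assumption of semialgebraicity.

**Theorem 3** *The following hold:*

*a. If $G$ is sharp and $Q$ is an open cube, there are finitely many flats such that the points near which $G$ coincides with one of them are dense in $G\cap Q$.*

*b. A sharp set that is convex, or is a topological manifold without boundary, is locally polyhedral. In particular, sharp continuous functions on $\mathbb{R}^n$ and sharp maximal monotone operators are locally polyhedral.*

*c. For any closed set $S$, the operator $N_S$ is sharp if and only if $S$ is locally polyhedral. In that case $N_S$ is locally polyhedral.*

*Proof* Let $G\subset\mathbb{R}^n$ be sharp. If the convex hull of the unit vectors in $N_G(x)$ does not contain $0$, then $x\in\operatorname{cl}\operatorname{int}G$. This follows from Rockafellar's characterization of epi-Lipschitzian sets [11], [12, Exercise 9.42]. At any other $x\in G$, Carathéodory's theorem gives $v_0,\dots,v_n\in N_G(x)$ with

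$$\sum_i v_i=0,\qquad\sum_i\|v_i\|=1.$$

The tuples $(x,v_0,\dots,v_n)$ of this kind with $x\in G\cap\operatorname{cl}Q$ form a compact set. For all tuples near a given one, $(\bar x,\bar v_0,\dots,\bar v_n)$, sharpness gives $\langle\bar v_i,x-\bar x\rangle\ge0$ for every $i$. These numbers sum to zero, so they all vanish, and some $\bar v_i$ is nonzero. By compactness, $(G\cap Q)\setminus\operatorname{cl}\operatorname{int}G$ lies in finitely many hyperplanes.

By Proposition 1, the intersection of $G$ with a flat $W$ is sharp as a subset of $W$. Write $O_W$ for the interior of $G\cap W$ relative to $W$. Induction on dimension gives a finite family $\mathscr W$ of flats with

$$G\cap Q\subset\bigcup_{W\in\mathscr W}\operatorname{cl}O_W.$$

Let $U\subset Q$ be open and meet $G$. The flats $W\in\mathscr W$ for which $O_W$ meets $U$ cover $G\cap U$. Take one of largest dimension, and choose a point of $O_W\cap U$ outside the others. Near that point $G=W$. This proves (a). From now on we keep only the flats that coincide with $G$ near some point; by density they still cover $G\cap Q$.

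For convex $G$, the limit $\bar v$ in (8) is normal to $G$ at $\bar x$, so the opposite inequality also holds and Lemma 2 applies.

Suppose $G$ is a manifold of dimension $k$. The case $k=0$ follows at once from (a). Otherwise all the retained flats have dimension $k$. Cut each flat $W$ into open cells by finitely many hyperplanes that cover its intersections with the other flats and the boundary of $Q\cap W$. For a cell $C\subset Q$, the set $G\cap C$ is closed in $C$, and it is open in $C$ by invariance of domain. So $C$ lies in $G$ or is disjoint from it. By (a), the closures of the cells lying in $G$ cover $G\cap Q$. This proves (b), since graphs of continuous functions and of maximal monotone operators are manifolds [12, Theorem 12.15].

For (c), suppose $G=\operatorname{gph}N_S$ is sharp. Let $W$ be a retained flat and $(\xi,\zeta)$ a vector parallel to $W$. In an open region where $G=W$, the pairs $(x,v)$ with $v\in\hat N_S(x)$ are dense. At such a pair $x\pm t\xi\in S$ for small $t$, so $\langle v,\xi\rangle=0$. This affine equation therefore holds on all of $W$. Hence any two points $(x,v)$ and $(\bar x,\bar v)$ of $W$ satisfy $\langle\bar v,x-\bar x\rangle=0$. Each sufficiently late term of a convergent sequence in $G$ shares a retained flat with the limit, if $Q$ is chosen to contain that limit. So $S$ satisfies (3), and Lemma 2 shows that it is locally polyhedral.

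Conversely, let $S$ be polyhedral. On each relatively open cell contained in $S$ of the arrangement of its defining hyperplanes, $\hat N_S$ is a constant polyhedral cone. Taking closures shows that $N_S$ is polyhedral. The local statement follows, and Proposition 1 gives sharpness. ∎

For two broad classes of sets, polyhedrality is forced by calmness of the solution maps alone, without reference to a calculus.

**Theorem 4** *Let $S\subset\mathbb{R}^n$ be closed and either convex or semialgebraic. The solution map $(M+N_S)^{-1}$ is locally calm for every $n\times n$ matrix $M$ if and only if $S$ is locally polyhedral.*

*Proof* Sufficiency follows from Theorems 2 and 3. For necessity, assume all the solution maps are locally calm.

Suppose first that $S$ is convex. Let $\bar x\in S$ and $M=aa^*$. The solutions for $w=M\bar x$ are the minimizers of $\langle a,x-\bar x\rangle^2$ on $S$, that is, the points of $S_a(\langle a,\bar x\rangle)$. Every $x\in S$ is a solution for $w=Mx$. Hence each $S_a$ is locally calm.

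Take sequences as in Lemma 2, and put $h_k=\langle\bar v,\bar x-x_k\rangle\ge0$. With $a=\bar v$, local calmness gives, for large $k$, points $x_k'\in S$ at the level of $\bar x$ with $\|x_k'-x_k\|\le\lambda h_k$. Then

$$h_k=\langle\bar v,x_k'-x_k\rangle\le\langle\bar v-v_k,x_k'-x_k\rangle\le\lambda\|\bar v-v_k\|h_k.$$

So $h_k=0$ eventually, and Lemma 2 applies.

Now suppose $S$ is semialgebraic and not polyhedral, and use the coordinates of Lemma 3. Choose a unit vector $e$ with $\kappa:=\langle e,\nabla^2g(0)e\rangle\ne0$. The remainder $R(s)=\nabla g(s)-\nabla^2g(0)s$ satisfies $\|R(s)\|\le c\|s\|^2$ near $0$. Choose $\beta$ with $\beta\kappa/2>c$, and set

$$M=\begin{bmatrix}\nabla^2g(0)+I-ee^*&\beta e\eta^*\\0&0\end{bmatrix}.$$

In both cases of Lemma 3, a normal with second block $\eta$ occurs near the origin exactly at the points $(s,\varphi(s))$, and there it equals $(-\nabla g(s),\eta)$. Thus for $w=(w_1,\eta)$ the solutions near the origin are the points $(s,\varphi(s))$ with

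$$w_1=\Phi(s):=(I-ee^*)s+\beta g(s)e-R(s).$$

If $\Phi(s)=0$, then $(I-ee^*)s=O(\|s\|^2)$. It follows that $g(s)=\frac\kappa2\|s\|^2+O(\|s\|^3)$, and so

$$0=\langle e,\Phi(s)\rangle\ge(\beta\kappa/2-c)\|s\|^2+O(\|s\|^3).$$

The origin is therefore an isolated solution for $w_1=0$. But $\Phi(te)=O(t^2)$, so data changes of order $t^2$ produce solutions at distance at least $|t|$ from the origin. This contradicts local calmness. ∎

## 4 General closed sets

Theorem 1 assumed inner semicontinuity outside a finite set, and Theorem 2(b) assumed the presence of one nonpolyhedral semialgebraic multifunction. Neither assumption can simply be deleted. The set $E$ in (10) is not polyhedral, although each of its section maps is locally calm with a constant modulus. It is also not sharp, as one sees from $x_k=2^{-k}$ and $v_k=-1$. Nevertheless it can be combined freely with linear constraints.

**Proposition 3** *The constant multifunction with value $E$ belongs to a calm calculus. Consequently no calm calculus contains all the others.*

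*Proof* Consider the admissible linear images of the sets $P\cap(\mathbb{R}^p\times E^k)$, with $P$ polyhedral convex. This family is closed under products, intersections with flats, and admissible images. So the multifunctions with such graphs have the closure properties of Definition 3.

For local calmness it is enough to prove the following error bound. Near a solution in $\mathbb{R}^p\times E^k$ of a finite system of linear inequalities, each point of $\mathbb{R}^p\times E^k$ with violation $\varepsilon>0$ is within $O(\varepsilon)$ of a solution in that set. Indeed, a sequence contradicting local calmness could be lifted to a bounded sequence. We would then apply the bound at a cluster point, to the system defining $P$ together with the equations that fix the argument.

Fourier–Motzkin elimination and Hoffman's bound [5] remove the variables in $\mathbb{R}^p$. Nonzero coordinates of the reference solution are isolated in $E$, and inactive inequalities remain satisfied nearby. We may therefore assume that the system is $Ce\le0$, with $e\in E^k$ near zero.

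Write $m(e)$ for the least nonzero coordinate of $e$. We claim there is $\gamma>0$ such that, for each row $c$ of $C$ and each $e\in E^k$,

$$ce=0\quad\text{or}\quad|ce|\ge\gamma\,m(e). \tag{13}$$

If not, take a sequence with $0\ne ce^j=o(m(e^j))$ whose common support is as small as possible. Along a subsequence, each ratio $e_i^j/\max_l e_l^j$ is either a positive constant or tends to zero. The coordinates of the first kind must contribute zero to $ce^j$. Setting them to zero gives a sequence of the same type with smaller support, a contradiction.

Choose $K>1$ with $\gamma K>1+\|c\|_1$ for every row $c$. Suppose $ce\le\varepsilon$ for every row. One of the $k+1$ intervals $(K^i\varepsilon,K^{i+1}\varepsilon]$, $0\le i\le k$, contains no coordinate of $e$; call it $(\theta,K\theta]$. Form $e'$ by setting to zero all coordinates that are at most $\theta$. Then

$$ce'\le(1+\|c\|_1)\theta<\gamma K\theta,$$

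while every nonzero coordinate of $e'$ exceeds $K\theta$. By (13), $Ce'\le0$. Also $\|e'-e\|\le\sqrt k\,K^k\varepsilon$, which proves the error bound.

Finally, a calm calculus containing both this one and $\mathscr S$ would properly contain $\mathscr S$, contrary to Theorem 2(b). ∎

Thus $\mathscr S$ is maximal and contains all the usable semialgebraic multifunctions, but there are calm calculi that it does not contain. We have not classified those. By Theorem 2(b), all their semialgebraic members are polyhedral.
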